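\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\N{\mathbb N}\def\R{\mathbb R}\def\cube{[0,1]^d}\def\eps{\varepsilon}
\def\Fcal{\mathcal F}\def\Ical{\mathcal I}\def\Scal{\mathcal S}
\def\Bes{B^\alpha_{11}}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}\DeclareMathOperator{\sgn}{sgn}
\newcommand{\pe}[1]{\langle #1\rangle}

\title{The exact risk of the Besov-Laplace posterior mean in binary classification below the continuity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giordano (2025) showed that, in binary classification with a rescaled Besov-Laplace prior, the logistic transform of the posterior mean log-odds attains the minimax rate over $\Bes(\cube)$ when $\alpha>d$. We study the range $3d/4<\alpha<d$, where the surface may be discontinuous and the prior series must be truncated. For bounded log-odds and a covariate density bounded above and below, we determine the worst-case $L^2$-risk of this estimator, up to constants, at every truncation level. It is minimax exactly within an explicit window of levels, although the posterior contracts polynomially more slowly there. Finer truncation creates a bias through the link function, and eventually inconsistency. For Haar wavelets in dimension one we identify this bias, and exhibit truncation levels at which the posterior and the above estimator are inconsistent while the posterior mean of the success probability is minimax.
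\end{abstract}

\section{Introduction}

In binary classification, one estimates the probability $f(x)$ that a label equals one at the covariate value $x\in\cube$. A common Bayesian approach writes $f=H\circ w$, with $H$ the logistic function, and places a prior on $w$. When $f$ has sharp local features, a natural choice is a Besov-Laplace prior \cite{LSS09}, that is, a wavelet series with independent Laplace coefficients.

Giordano \cite{G25} proved that a rescaled prior of this type gives $L^2$-posterior contraction at the minimax rate $\eps_n=n^{-\alpha/(2\alpha+d)}$ for log-odds in $\Bes$, $\alpha>d$. He deduced the same rate for the plug-in posterior mean $\bar f=H\circ E[w|\text{data}]$, and proposed truncating the series at a sufficiently high level $L$ for computation. The condition $\alpha>d$ forces the surface to be continuous. We ask how much of this survives for $\alpha<d$, where the untruncated series no longer defines a function.

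Contraction rates for Besov-Laplace priors were first obtained in \cite{ADH21}, and then for density estimation and inverse problems in \cite{G23,AW24}. For classification, Dolmeta and Giordano \cite{DG25} proved adaptive $L^1$-rates, again for regularities above $d$; their simulations apply the truncated plug-in estimator to a step function. In the white noise model, Dolera et al.~\cite{DFG} obtained matching upper and lower contraction rates, and identified $\alpha>d$ as the range in which the posterior can be tuned to be minimax over $\Bes$-balls. Castillo et al.~\cite{CSV15} showed that a Laplace posterior can be too spread out even when its mode performs well. Dalalyan et al.~\cite{DGP18} analysed its mean in linear regression, obtaining optimal rates at low temperatures; for the ordinary posterior, their bound has a remainder proportional to the number of coefficients divided by $n$.

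In this paper we keep the prior of \cite{G25}, truncated at level $L$, and take $3d/4<\alpha<d$. Theorem \ref{Theo:Main} shows that, over bounded log-odds in a $\Bes$-ball and for a covariate density bounded above and below, the worst-case squared risk of $\bar f$ has exact order
$$
\eps_n^2+2^{-L\alpha}+\min\{1,\sigma_{n,L}^4\},\qquad \sigma_{n,L}=n^{-\frac d{2\alpha+d}}2^{L(d-\alpha)},
$$
for every $L$, including those for which there are far more coefficients than observations. Thus the result of \cite{G25} for the mean extends below $\alpha=d$, precisely within a window of truncation levels. The result for the posterior fails throughout this window (Proposition \ref{Prop:Spread}). The last term in the risk is caused by the link function. In the Haar example of Theorem \ref{Theo:Haar}, it separates $\bar f$ from the mean $E[f|\text{data}]$ to the point that the first is inconsistent and the second minimax.

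Since the mean converges faster than the posterior contracts, the usual testing argument cannot give these rates. We first integrate out the fine levels by a leave-one-out argument, in the spirit of the cavity method \cite{OW00}. They act as nearly independent random effects, which flatten the link; this attenuation is classical in parametric models \cite{ZLA88,M92}. We then use the integration by parts identities employed in \cite{DGP18}, together with a second-order analysis of the coefficients that the data barely move, which removes the remainder proportional to the dimension. Section \ref{Sec:Model} gives the setting, Section \ref{Sec:Main} the results, Section \ref{Sec:Disc} a discussion and Section \ref{Sec:Proofs} the proofs.

\section{Binary classification with truncated Besov-Laplace priors}\label{Sec:Model}

\subsection{Preliminaries and notation}

Let $\{\psi_\lambda\}$ be an orthonormal basis of $L^2(\cube)$ formed either by continuous, boundary-corrected, tensor-product Daubechies wavelets \cite[Chapter 4.3]{GN16} or by Haar wavelets. The level $|\lambda|=l\in\N$ has $\simeq2^{ld}$ elements, and the scaling functions are included in level one. Let $V_l$ be the span of the first $l$ levels and $P_l$ the orthogonal projection onto it. We use the following properties.
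\begin{itemize}
\item[(W1)] At level $l$, $\|\psi_\lambda\|_\infty\lesssim2^{ld/2}$, the supports have diameter at most $C_02^{-l}$, and a ball of radius $2^{-l}$ meets boundedly many of them. Also, $\|P_lw\|_\infty\lesssim\|w\|_\infty$.
\item[(W2)] There is $k_0$ such that, for all $x$ and $l>k_0$, some $\lambda$ with $l-k_0<|\lambda|\le l$ has $|\psi_\lambda(x)|\gtrsim2^{ld/2}$.
\item[(W3)] The domain is partitioned into dyadic cubes $Q$ of side $\simeq2^{-l}$, the \emph{$l$-cells}, such that $V_l|_Q$ has bounded dimension and $\sup_Qg^2\lesssim|Q|^{-1}\int_Qg^2$ for $g\in V_l$.
\end{itemize}
Property (W1) is standard. For (W2), the kernel of $P_l$ at $x$ integrates to one and is supported in a set of volume $\lesssim2^{-ld}$. Hence $\sum_{|\lambda|\le l}\psi_\lambda(x)^2\gtrsim2^{ld}$, while the levels up to $l-k_0$ contribute $O(2^{(l-k_0)d})$. For (W3), only finitely many spaces $V_l|_Q$ occur after rescaling.

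With $w_\lambda=\int w\psi_\lambda$, set $\|w\|_{\Bes}=\sum_\lambda2^{|\lambda|(\alpha-d/2)}|w_\lambda|$. This defines the classical Besov space when the basis is regular enough, which for Haar wavelets means $\alpha<1$. For $d=1$ and $\alpha<1$ the space contains all step functions. By (W1),
\begin{equation}\label{Eq:Approx}
\|w-P_lw\|_2^2\le\|w-P_lw\|_\infty\|w-P_lw\|_1\lesssim2^{-l\alpha}\|w\|_\infty\|w\|_{\Bes}.
\end{equation}
The constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$, $\simeq$, may depend on $\alpha$, $d$, the basis, the radius $B$ below and the bounds on the covariate density. They never depend on $n$ or $L$.

\subsection{Likelihood, prior and posterior}

The data $D^{(n)}=\{(Y_i,X_i)\}_{i=1}^n$ are i.i.d., with $X_i\sim\mu$ and $Y_i|X_i\sim\text{Bernoulli}(f_0(X_i))$. Throughout, $\mu$ has a Lebesgue density on $\cube$ that is bounded above and away from zero. With $H(t)=e^t/(1+e^t)$ and $B>0$ fixed, the ground truth belongs to
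$$
\Fcal=\{H\circ w_0:\ \|w_0\|_{\Bes}\le B,\ \|w_0\|_\infty\le B\}.
$$
No estimator has worst-case squared $L^2$-risk of smaller order than $\eps_n^2$ over $\Fcal$. This is the standard consequence of Assouad's lemma, applied at one wavelet level; cf.~\cite{Y99}.

The prior on $w$ is that of \cite{G25} truncated at level $L\in\N$, namely the law of
\begin{equation}\label{Eq:Prior}
\sum_{|\lambda|\le L}\tau_{|\lambda|}W_\lambda\psi_\lambda,\qquad \tau_l=n^{-\frac d{2\alpha+d}}2^{-l(\alpha-d/2)},
\end{equation}
where the $W_\lambda$ are independent with density $e^{-|t|}/2$. For $\alpha<d$, its pointwise standard deviation is of order
$$
\sigma_{n,L}:=2^{Ld/2}\tau_L=n^{-\frac d{2\alpha+d}}2^{L(d-\alpha)}.
$$
Writing $y_i=2Y_i-1$, the likelihood is $\prod_iH(y_iw(X_i))$. We denote the posterior by $\Pi_{n,L}(\cdot|D^{(n)})$ and posterior expectations by $\pe\cdot$. There are two natural point estimators,
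$$
\bar f_{n,L}(x)=H(\pe{w(x)}),\qquad \hat f_{n,L}(x)=\pe{H(w(x))}.
$$
The first is the plug-in mean studied in \cite{G25}. The second is the posterior predictive probability.

\section{Main results}\label{Sec:Main}

Our main result gives the order of the risk of the plug-in mean at all truncation levels.

\begin{theorem}\label{Theo:Main}
Let $3d/4<\alpha<d$. There is $n_0$ such that, for all $n\ge n_0$ and all $L\in\N$,
$$
\sup_{f_0\in\Fcal}E_{f_0}\|\bar f_{n,L}-f_0\|_2^2\simeq\eps_n^2+2^{-L\alpha}+\min\{1,\sigma_{n,L}^4\}.
$$
The upper bound also holds for $\hat f_{n,L}$.
\end{theorem}

Comparing the three terms gives the admissible levels.

\begin{corollary}\label{Cor:Window}
Let $3d/4<\alpha<d$ and $L=L_n$. Then $\bar f_{n,L}$ attains the minimax rate $\eps_n$ over $\Fcal$ if and only if
\begin{equation}\label{Eq:Window}
n^{\frac2{2\alpha+d}}\lesssim2^L\lesssim n^{\frac{2d-\alpha}{2(d-\alpha)(2\alpha+d)}}.
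\end{equation}
It is uniformly consistent over $\Fcal$ if and only if $L\to\infty$ and $\sigma_{n,L}\to0$.
\end{corollary}

The window \eqref{Eq:Window} always contains the choice $2^{Ld}\simeq n$. The loss beyond its upper end is not confined to least favourable surfaces.

\begin{theorem}\label{Theo:Every}
Let $3d/4<\alpha<d$, and let $L=L_n$ satisfy $\sigma_{n,L}^2/\eps_n\to\infty$ and $\sigma_{n,L}\eps_n^2\to0$. Then every fixed $f_0\in\Fcal$ that is not almost everywhere equal to $1/2$ satisfies
$$
\liminf_{n\to\infty}\frac{E_{f_0}\|\bar f_{n,L}-f_0\|_2^2}{\min\{1,\sigma_{n,L}^4\}}>0.
$$
\end{theorem}

For small $\sigma_{n,L}$, the fine levels therefore cost the mean an error of order $\sigma_{n,L}^2$. They cost a posterior draw at least $\sigma_{n,L}$.

\begin{proposition}\label{Prop:Spread}
Let $3d/4<\alpha<d$, $n\ge n_0$ and $2^L\ge n^{1/(2\alpha+d)}$. For all $f_0\in\Fcal$ and $\delta>0$,
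$$
E_{f_0}\Pi_{n,L}\big(\|f-f_0\|_2\le\delta\min\{1,\sigma_{n,L}\}\,\big|\,D^{(n)}\big)\le C\delta.
$$
\end{proposition}

Within \eqref{Eq:Window} we have $\sigma_{n,L}\gtrsim\eps_nn^{(d-\alpha)/(2\alpha+d)}$. So whenever the plug-in mean is minimax, the posterior contracts polynomially more slowly, at every ground truth in $\Fcal$.

For Haar wavelets the bias can be identified. Let $d=1$, with $|\psi_\lambda|=2^{|\lambda|/2}$ on its support for $|\lambda|\ge2$. For independent standard Laplace variables $W_j$, define the flattened link
$$
H^{[\sigma]}(t)=E\,H\Big(t+\sigma\sum_{j\ge0}2^{-j(1-\alpha)}W_j\Big).
$$

\begin{theorem}\label{Theo:Haar}
Let $d=1$ and $3/4<\alpha<1$, and use the Haar basis. Fix $\bar\sigma<\infty$. For all large $n$ and all $L$ with $\sigma=\sigma_{n,L}\le\bar\sigma$,
$$
\sup_{f_0\in\Fcal}E_{f_0}\Big[\|\hat f_{n,L}-f_0\|_2^2+\big\|\bar f_{n,L}-H\circ(H^{[\sigma]})^{-1}\circ f_0\big\|_2^2\Big]\le C_{\bar\sigma}(\eps_n^2+2^{-L\alpha}).
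$$
Moreover, $\hat f_{n,L_n}$ attains the minimax rate over $\Fcal$ if and only if $2^{L_n}\gtrsim n^{2/(2\alpha+1)}$ and $\sigma_{n,L_n}$ is bounded.
\end{theorem}

By identity \eqref{Eq:Cosh} below, $H\circ(H^{[\sigma]})^{-1}$ moves probabilities away from $1/2$, so the plug-in mean is overconfident. For example, if $\alpha=4/5$, then $\bar f_{n,L}$ is minimax exactly for $n^{10/13}\lesssim2^L\lesssim n^{15/13}$, and $\hat f_{n,L}$ exactly for $n^{10/13}\lesssim2^L\lesssim n^{25/13}$. When $2^L\simeq n^{25/13}$, the posterior is inconsistent at every $f_0\in\Fcal$ and $\bar f_{n,L}$ at every $f_0\in\Fcal$ other than $1/2$, yet $\hat f_{n,L}$ is minimax.

\section{Discussion}\label{Sec:Disc}

For $\alpha>d$, the setting of \cite{G25}, the prior series converges and truncation is a numerical device. For $3d/4<\alpha<d$, the same prior still yields a minimax estimator, but $L$ becomes a tuning parameter that can be too large. This recalls the failure of discretisation invariance for the total variation prior \cite{LS04}. The mechanism here depends on the nonlinear link: in the white noise model the posterior factorises, and adding levels leaves the earlier coefficients unchanged.

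We do not treat $\alpha=d$, $\alpha\le3d/4$ or adaptation to $\alpha$. The condition $\alpha>3d/4$ ensures the convergence of the series in \eqref{Eq:Gamma} and \eqref{Eq:b}. For smooth wavelets we also leave open the exact risk of $\hat f_{n,L}$: there the flattened link can depend on $x$, so the proof of Theorem \ref{Theo:Haar} does not apply.

\section{Proofs}\label{Sec:Proofs}

Throughout, $3d/4<\alpha<d$ and $n$ is large. We drop the subscripts from $\eps_n$, $\sigma_{n,L}$, $\bar f_{n,L}$ and $\hat f_{n,L}$, and write $\tau_\lambda=\tau_{|\lambda|}$ and $\kappa=\max\{1,\sigma\}$. The numbers $s_l=2^{ld/2}\tau_l$ grow geometrically, with $s_L=\sigma$. Defining $J\in\R$ by $2^J=n^{1/(2\alpha+d)}$, we have $2^{Jd}=n\eps^2$ and
\begin{equation}\label{Eq:Scales}
n\tau_l^2=2^{-(l-J)(2\alpha-d)},\quad 2^{ld}n\tau_l^4=\eps^22^{-(l-J)(4\alpha-3d)},\quad \sum_\lambda\frac{|w_\lambda|}{\tau_\lambda}=n\eps^2\|w\|_{\Bes}.
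\end{equation}
Let $K_n$ be the largest integer with $2^{K_nd}\le n/\log^3n$, and put $K=\min\{L,K_n\}$. If $2^{ld}=n$, then $s_l^2/\eps=n^{-\alpha(4\alpha-3d)/(d(2\alpha+d))}$. Hence, for some $\eta>0$,
\begin{equation}\label{Eq:K}
s_l^2\le n^{-\eta}\eps\quad\text{whenever }2^{ld}\le n^{1+\eta}.
\end{equation}
Also $2^{-K_n\alpha}=o(\eps^2)$, since $\alpha>d/2$. We often use that $|H(t)-H(t_0)|\simeq1\wedge|t-t_0|$ for $|t_0|\le B$, and the following known facts.
\begin{itemize}
\item[(L1)] Marginals of log-concave functions and affine images of log-concave laws are log-concave \cite{P73}.
\item[(L2)] A real log-concave $Z$ satisfies $E|Z|^k\le C_k(E|Z|)^k$ \cite{B74}. Hence $P(Z^2\ge cEZ^2)\ge c$, by the Paley-Zygmund inequality.
\item[(L3)] For such $Z$ and smooth $h$, $\Var h(Z)\le C\Var(Z)\,E\,h'(Z)^2$ \cite{B99}.
\item[(L4)] A log-concave density $p$ on $\R^k$ with mean zero and identity covariance satisfies $p(v)\ge c_kp(0)$ for $|v|\le c_k$ \cite[Theorem 5.14]{LV07}.
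\end{itemize}

\subsection{Integrating out the fine levels}

Write $w=\sum_\lambda\theta_\lambda\psi_\lambda=u+\zeta$ with $u=P_Kw$, and set $\bar u=\pe u$. Let $E^\zeta$ denote prior expectation over $\zeta$. For $z\in\R^n$ and $A\subseteq\{1,\dots,n\}$, define
$$
\ell_A(z)=\log E^\zeta\prod_{i\in A}H\big(y_i(z_i+\zeta(X_i))\big),\qquad \ell=\ell_{\{1,\dots,n\}}.
$$
The posterior density of $(\theta_\lambda)_{|\lambda|\le K}$ is proportional to $\exp(\ell-\sum_\lambda|\theta_\lambda|/\tau_\lambda)$, with $\ell$ evaluated at $z_i=u(X_i)$. By (L1), each $\ell_A$ is concave. Differentiating under the expectation gives $|\partial_i\ell|\le1$ and $\nabla^2\ell\succeq-I/4$. We compare $\ell$ with the log-likelihood of independent observations having link and scores
$$
H_x(t)=E^\zeta H(t+\zeta(x)),\qquad q_i(t)=y_i(\log H_{X_i})'(y_it).
$$
Since $H_x(-t)=1-H_x(t)$,
\begin{equation}\label{Eq:Score}
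E_{f_0}[q_i(t)|X_i=x]=\omega_x(t)\big(f_0(x)-H_x(t)\big),\qquad \omega_x=\frac{H_x'}{H_x(1-H_x)}.
\end{equation}

\begin{lemma}\label{Lem:Link}
The function $\log H_x$ is concave, and $|(\log H_x)^{(k)}|\lesssim\kappa^{-k}$ for $k=1,2,3$. This remains true if terms are deleted from $\zeta(x)$, provided that $\sigma\le1$ or that no term with $|\lambda|>L-2k_0$ is deleted. Further, $\omega_x\lesssim1/\kappa$, and there is $c_1>0$ such that, for each $M>0$,
$$
\omega_x\ge c_M/\kappa\ \text{ on }[-M\kappa,M\kappa],\qquad (\log H_x)''\le-c_M/\kappa^2\ \text{ on }[-c_1\kappa,M\kappa].
$$
\end{lemma}

\begin{proof}
The function $F(t)=H_x(\kappa t)$ is the distribution function of $(Z+\zeta(x))/\kappa$, with $Z$ an independent logistic variable. This law is symmetric and log-concave, so $\log F$ is concave. We claim that $|F''|+|F'''|\lesssim F'$. If $\sigma\le1$, this is inherited from $|H''|,|H'''|\le H'$. If $\sigma>1$, then $L-2k_0>K$ by \eqref{Eq:K}, and by (W2) the top $2k_0$ levels contribute to $\zeta(x)/\kappa$ two Laplace terms of scale $\gtrsim1$. Their densities satisfy $|p'|\lesssim p$, and the claim follows by placing at most one derivative on each in the convolution.

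Integrating the claim gives $F'\lesssim F$, whence the upper bounds. As the variance is bounded, $F'(0)=\max F'\gtrsim1$, and therefore $F'(t)\gtrsim e^{-C|t|}$. This bounds $\omega_x$ from below. For $t\ge0$ we have $F''\le0$, so $(\log F)''\le-(F')^2$. The bound on the third derivative extends the curvature estimate slightly to the left of zero.
\end{proof}

Let $N_l(x)$ count the points $X_j\ne x$ within distance $C_02^{-l}$ of $x$, and put
$$
\Gamma(x)=\sum_{K<l\le L}s_lN_l(x),\qquad \Gamma_i=\Gamma(X_i).
$$
For $l>K_n$, $N_l(x)$ is binomial with mean $\lesssim n2^{-ld}\le\log^3n$, so $EN_l(x)^4\lesssim n2^{-ld}\log^9n$. By Minkowski's inequality and \eqref{Eq:K}, uniformly in $x$ and $L$,
\begin{equation}\label{Eq:Gamma}
E\,\Gamma(x)^4\lesssim\log^9n\Big(\sum_{l>K_n}s_l(n2^{-ld})^{1/4}\Big)^4\lesssim s_{K_n}^4\log^{12}n\le\eps^2.
\end{equation}
The same bound holds for $E[\Gamma_i^4|X_i]$.

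\begin{lemma}\label{Lem:Cavity}
There is $c_0>0$ such that the following hold for all $z$, $u$ and all labels.
\begin{itemize}
\item[(a)] $|\partial_i\ell(z)-q_i(z_i)|\lesssim1\wedge(\Gamma_i^2/\kappa)$.
\item[(b)] If $i\in A$ and $\Gamma_i\le c_0$, then $|\ell_A(z)-\ell_{A\setminus\{i\}}(z)-\log H_{X_i}(y_iz_i)|\lesssim\Gamma_i^2$.
\item[(c)] If $x$ is not a design point, then $1\wedge|\pe{\zeta(x)|u}|$ and $|\pe{H(w(x))|u}-H_x(u(x))|$ are both $\lesssim\Gamma(x)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $x=X_i$ in (a) and (b), and $A=\{1,\dots,n\}$ in (a) and (c). Let $\Scal$ consist of the indices with $K<|\lambda|\le L$ for which $\psi_\lambda$ is nonzero both at $x$ and at some $X_j\neq x$. Put $\zeta_\Scal=\sum_{\lambda\in\Scal}\theta_\lambda\psi_\lambda(x)$ and $\tilde H(t)=E^\zeta H(t+\zeta(x)-\zeta_\Scal)$. Under the prior, $\zeta(x)-\zeta_\Scal$ is independent of $\theta_\Scal$ and of all $\zeta(X_j)$ with $X_j\ne x$, taken jointly. Given $\theta_\Scal$, the likelihood therefore factorises as $e^{\phi_1+\phi_2}$, where
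$$
\phi_1=\log\tilde H\big(y_i(z_i+\zeta_\Scal)\big),\qquad
\phi_2=\log E^\zeta\Big[\prod_{j\in A:X_j\ne x}H\big(y_j(z_j+\zeta(X_j))\big)\Big|\theta_\Scal\Big],
$$
except that $\phi_1=0$ in (c).

Call a function $\phi$ of $\theta_\Scal$ \emph{tame} if $|\partial_\lambda\phi|\le C2^{|\lambda|d/2}N_{|\lambda|}(x)$ for $\lambda\in\Scal$. By (W1), this implies $\sum_\Scal\tau_\lambda\|\partial_\lambda\phi\|_\infty\lesssim\Gamma(x)$. Both $\phi_1$ and $\phi_2$ are tame, since $\log H$ and $\log\tilde H$ are $1$-Lipschitz and $N_{|\lambda|}(x)\ge1$ on $\Scal$. For $a,b\in[0,1]$, let $E_{ab}$ be expectation under the prior of $\theta_\Scal$ tilted by $e^{a\phi_1+b\phi_2}$.

Suppose that $\Gamma(x)\le c_0$, with $c_0$ small. The tilted marginal density of $\theta_\lambda$ is then proportional to $e^{\chi(t)-|t|/\tau_\lambda}$ with $|\chi'|\le1/(2\tau_\lambda)$, so $E_{ab}\theta_\lambda^2\lesssim\tau_\lambda^2$. Thus every tame $\phi$ satisfies $E_{ab}(\phi-\phi(0))^2\lesssim\Gamma(x)^2$, and
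\begin{equation}\label{Eq:Interp}
|E_{a1}\phi-E_{a0}\phi|=\Big|\int_0^1\Cov_{ab}(\phi,\phi_2)\,db\Big|\lesssim\Gamma(x)^2.
\end{equation}
The difference in (b) equals $\int_0^1(E_{a1}\phi_1-E_{a0}\phi_1)\,da$, which proves (b). For (c), use \eqref{Eq:Interp} with $a=0$ and $\phi=\zeta_\Scal$ or $\phi=\tilde H(u(x)+\zeta_\Scal)$; the case $\Gamma(x)>c_0$ is trivial.

For (a), let $\phi=\partial\phi_1/\partial z_i$. Then $\partial_i\ell=E_{11}\phi$, $q_i(z_i)=E_{10}\phi$ and $|\phi|\le1$. If $\sigma>1$ and $\Scal$ meets the top $2k_0$ levels, then $\Gamma_i\gtrsim\kappa$ and we are done. Otherwise, Lemma \ref{Lem:Link} applies to $\tilde H$, so $\kappa\phi$ is bounded and tame. Boundedness gives (a) when $\Gamma_i>c_0$, and \eqref{Eq:Interp} gives it when $\Gamma_i\le c_0$.
\end{proof}

\begin{lemma}\label{Lem:Design}
Let $f_0\in\Fcal$, let $v$ be a deterministic function, and set $\Ical=\{i:y_iv(X_i)\ge0\}$. On an event $\Omega$ of probability $1-O(1/n)$, every $K$-cell $Q$ contains $O(n|Q|)$ design points, and
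\begin{equation}\label{Eq:Design}
\sum_{i\in\Ical:X_i\in Q}g(X_i)^2\gtrsim n|Q|\sup_Qg^2\quad(g\in V_K),\qquad \sum_{i:X_i\in Q}1\wedge\Gamma_i^2\lesssim1.
\end{equation}
Let $\rho=\pe{g^2}^{1/2}$ for a random $g\in V_K$, and let $\varphi(t)$ be $t^2$, $1\wedge t^2$ or $t\wedge t^2$. Then, on $\Omega$,
\begin{equation}\label{Eq:Equiv}
\sum_Q|Q|\varphi(\sup_Q\rho)\simeq\int\varphi(\rho)\simeq\frac1n\sum_{i=1}^n\varphi(\rho(X_i))\simeq\frac1n\sum_{i\in\Ical}\varphi(\rho(X_i)).
\end{equation}
\end{lemma}

\begin{proof}
By (W3), an orthonormal basis of $V_K|_Q$ in $L^2(dx/|Q|)$ consists of boundedly many bounded functions. Further, $P(i\in\Ical|X_i)\ge H(-B)$ and $n|Q|\gtrsim\log^3n$. Bernstein's inequality for the counts and for the entries of the empirical Gram matrices, with a union bound over $Q$, gives the first two assertions.

For the third, we may assume $K=K_n$. Let $K'$ be the largest integer with $2^{K'd}\le n^{1+\eta}$, and call two design points neighbours if they are within distance $C_02^{-K'}$. Some point has $k$ neighbours with probability at most $n(Cn^{-\eta})^k$. Some cell meets $k$ disjoint pairs of neighbours with probability at most $n(Cn^{-\eta}\log^3n)^k$. Fix $k$ so that both are $O(1/n)$. Outside these events, a maximal family of disjoint pairs meeting $Q$ shows that at most $2k^2$ points of $Q$ have a neighbour. The other points satisfy $\Gamma_i\lesssim s_{K'}\log^3n\le\sqrt\eps\log^3n$. This proves \eqref{Eq:Design}.

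Finally, by (W3) and \eqref{Eq:Design}, $\sup_Q\rho^2$ is bounded by a multiple of each of the three averages of $\rho^2$ over $Q$. As $\varphi$ is non-decreasing and $\varphi(t)/t^2$ is non-increasing, \eqref{Eq:Equiv} follows.
\end{proof}

\subsection{A risk bound for the posterior means}

For $|\lambda|\le K$, let $G_\lambda=\sum_i\psi_\lambda(X_i)\partial_i\ell$ be the derivative of $\ell$ in $\theta_\lambda$. From now on, $\Var$, $\Cov$ and $\sd$ refer to the posterior. Integration by parts gives, for $t\in\R$,
\begin{equation}\label{Eq:IBP}
\pe{G_\lambda}=\pe{\sgn\theta_\lambda}/\tau_\lambda,\qquad
\pe{(\theta_\lambda-t)G_\lambda}=\pe{(\theta_\lambda-t)\sgn\theta_\lambda}/\tau_\lambda-1.
\end{equation}
The term $-1$ is too costly to sum over all coefficients. The next lemma lets us avoid it for those that stay at their prior scale.

\begin{lemma}\label{Lem:Passive}
On $\Omega$, suppose that $|\lambda|\le K$ and $\pe{|\theta_\lambda|}\le2\tau_\lambda$. Then, for some $\beta_\lambda\in[0,C]$,
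$$
\pe{\theta_\lambda}=\beta_\lambda\tau_\lambda^2\pe{G_\lambda}+O(n\tau_\lambda^3),\qquad
\sd\big(\pe{\theta_\lambda|\theta_{-\lambda}}\big)\lesssim\sqrt n\,\tau_\lambda^2,
$$
where $\theta_{-\lambda}$ denotes the other coefficients of $u$.
\end{lemma}

\begin{proof}
Drop the index $\lambda$. By \eqref{Eq:Equiv}, $\sum_i\psi_\lambda(X_i)^2\lesssim n$, so $-Cn\le\partial_\theta G\le0$. The marginal density of $\theta$ is proportional to $e^{\phi(t)-|t|/\tau}$, where $\phi$ is concave by (L1) and $\phi''(t)=\pe{\partial_\theta G|\theta=t}+\Var(G|\theta=t)$. Therefore
$$
-Cn\le\phi''\le0,\qquad \Var(G|\theta=t)\le Cn.
$$
With $\gamma=\phi'(0)$, the conditional mean of $\sgn\theta$ given $|\theta|=t$ is
$$
\tanh\big((\phi(t)-\phi(-t))/2\big)=\tanh(\gamma t)+O(nt^2).
$$
By (L2) and \eqref{Eq:IBP},
$$
\tau\pe G=\pe{\tanh(\gamma|\theta|)}+O(n\tau^2),\qquad \pe\theta=\pe{|\theta|\tanh(\gamma|\theta|)}+O(n\tau^3).
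$$
If $\gamma=0$, take $\beta=0$. Otherwise, let $m=\pe{|\theta|}\le2\tau$. The ratio $\tanh(\gamma t)/\tanh(\gamma m)$ lies between $1\wedge(t/m)$ and $1\vee(t/m)$. By (L2), the quotient $\pe{|\theta|\tanh(\gamma|\theta|)}/\pe{\tanh(\gamma|\theta|)}$ then lies in $[0,Cm]$. This proves the first claim.

Let $F$ be a bounded function of $\theta_{-\lambda}$, and set $h(t)=\pe{F|\theta=t}$. Then $h'(t)=\Cov(F,G|\theta=t)$, so $\pe{h'(\theta)^2}\le Cn\Var F$. By (L3),
$$
|\Cov(F,\theta)|=|\Cov(h(\theta),\theta)|\lesssim\sqrt n\,\Var(\theta)\sd(F)\lesssim\sqrt n\,\tau^2\sd(F).
$$
The second claim follows by duality.
\end{proof}

\begin{proposition}\label{Prop:Oracle}
Fix $\bar\sigma,B^*<\infty$. There is $\delta_0>0$ with the following property. Let $\sigma\le\bar\sigma$ and $f_0\in\Fcal$, and let the deterministic function $w^*$ satisfy
$$
\max\{\|w^*\|_\infty,\|w^*\|_{\Bes}\}\le B^*,\qquad \Delta:=\sup_x|H_x(w^*(x))-f_0(x)|\le\delta_0.
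$$
Put $R^2=\eps^2+2^{-L\alpha}+\Delta^2$. Then, with constants depending also on $\bar\sigma$ and $B^*$,
$$
E_{f_0}\big[\|\bar f-H\circ w^*\|_2^2+\|\hat f-f_0\|_2^2\big]\lesssim R^2,\qquad
E_{f_0}\int1\wedge\Var u(x)\,dx\lesssim R^2+\eps.
$$
\end{proposition}

\begin{proof}
All indices below have $|\lambda|\le K$. Let $u^*=P_Kw^*$ and $h=u^*-w^*$, so that $\|h\|_2\lesssim R$ by \eqref{Eq:Approx}. Set
$$
\xi_i=q_i(w^*(X_i))-E_{f_0}[q_i(w^*(X_i))|X_i],\qquad S_\lambda=\sum_i\xi_i\psi_\lambda(X_i).
$$
By \eqref{Eq:Score}, the centring term is $O(\Delta)$. Rosenthal's inequality gives $ES_\lambda^6\lesssim n^3$. Take $\Omega$ from Lemma \ref{Lem:Design} with $v=w^*$. By Bernstein's inequality, we may also require $\max_\lambda|S_\lambda|\lesssim\sqrt{n\log n}$ on $\Omega$. The losses are bounded and $1/n\le\eps^2$, so it suffices to work on $\Omega$.

\emph{Step 1: freezing the small coefficients.} Call $\lambda$ \emph{passive} if $|\lambda|>J$ and $\pe{|\theta_\lambda|}\le2\tau_\lambda$, and \emph{active} otherwise. This depends only on the data. Define $U\in V_K$ by
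$$
U_\lambda=\theta_\lambda\ \text{ if $\lambda$ is active},\qquad
U_\lambda=\beta_\lambda\tau_\lambda^2(\pe{G_\lambda}-S_\lambda)\ \text{ if $\lambda$ is passive}.
$$
Put $r=u-U$, $g=U-u^*$ and $\rho=\pe{g^2}^{1/2}$. Since $n\tau_\lambda^2\le1$ for $|\lambda|>J$, Lemma \ref{Lem:Passive}, (L2) and Minkowski's inequality give
\begin{equation}\label{Eq:r}
\big\langle\pe{r(x)|U}^2\big\rangle^{1/2}\lesssim b_1(x),\qquad \pe{r(x)^4}^{1/4}\lesssim s_K+b_1(x),
\end{equation}
where $b_1=\sum_{|\lambda|>J}\tau_\lambda^2(|S_\lambda|+\sqrt n)|\psi_\lambda|$. We also need the function $b_2=n^{-1}\sum_\lambda T_\lambda|\psi_\lambda|$, where
$$
T_\lambda=|S_\lambda|+\sqrt n\ \text{ if }|\lambda|\le J,\qquad T_\lambda=\big(|S_\lambda|-1/(2\tau_\lambda)\big)_+\ \text{ if }|\lambda|>J.
$$
On $\Omega$, $\|b_1\|_\infty\lesssim s_K\sqrt{\log n}$ and $\|b_2\|_\infty\lesssim1/\log n$, so both tend to zero. For $|\lambda|>J$ we have $ET_\lambda^2\le(2\tau_\lambda)^4ES_\lambda^6\lesssim n^3\tau_\lambda^4$. Using bounded overlap within levels, Minkowski's inequality across levels, and \eqref{Eq:Scales},
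\begin{equation}\label{Eq:b}
E1_\Omega\Big[\|b_1\|_2^2+\|b_2\|_2^2+\frac1n\sum_ib_1(X_i)^2\Big]\lesssim\frac{2^{Jd}}n+\Big(\sum_{l>J}(2^{ld}n\tau_l^4)^{1/2}\Big)^2\lesssim\eps^2.
\end{equation}
We now estimate the two sides of the identity
\begin{equation}\label{Eq:Energy}
\sum_\lambda\pe{g_\lambda(S_\lambda-G_\lambda)}=\sum_i\pe{g(X_i)(\xi_i-\partial_i\ell)}.
\end{equation}

\emph{Step 2: the left side.} We use \eqref{Eq:IBP} in three cases. If $|\lambda|\le J$, then $1/\tau_\lambda\le\sqrt n$, and the summand is at most $T_\lambda\pe{|g_\lambda|}+1$. If $|\lambda|>J$ and $\lambda$ is active, then
$$
\pe{g_\lambda G_\lambda}\ge\frac{\pe{|\theta_\lambda|}}{2\tau_\lambda}-\frac{|w^*_\lambda|}{\tau_\lambda}\ge\frac{\pe{|g_\lambda|}}{2\tau_\lambda}-\frac{2|w^*_\lambda|}{\tau_\lambda},
$$
so the summand is at most $T_\lambda\pe{|g_\lambda|}+2|w^*_\lambda|/\tau_\lambda$. If $\lambda$ is passive, then $U_\lambda(S_\lambda-\pe{G_\lambda})\le0$, and the summand is at most $|w^*_\lambda|(|S_\lambda|+1/\tau_\lambda)$.

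Since $\pe{|g_\lambda|}\le\int\rho|\psi_\lambda|$, the left side of \eqref{Eq:Energy} is at most $n\int\rho b_2+nZ_n$, where
$$
Z_n=C\eps^2+\frac2n\sum_{|\lambda|>J}|w^*_\lambda|\big(|S_\lambda|+1/\tau_\lambda\big).
$$
In this sum $E|S_\lambda|\lesssim\sqrt n\le1/\tau_\lambda$, so $EZ_n\lesssim\eps^2$ by \eqref{Eq:Scales}.

\emph{Step 3: the right side.} Evaluate all functions at $X_i$. By Lemmas \ref{Lem:Link} and \ref{Lem:Cavity}(a),
$$
\xi_i-\partial_i\ell=q_i(w^*)-q_i(U)-q_i'(U)\,r+O\big(r^2+\Delta+1\wedge\Gamma_i^2\big).
$$
Let $\varphi(t)=t\wedge t^2$. The function $q_i$ is non-increasing and Lipschitz. For $i\in\Ical$, its derivative is at most $-c$ within distance $c_1$ of $w^*$. As $U-w^*=g+h$, treating separately the cases $|g|\ge2|h|$ and $|g|<2|h|$ yields
$$
g\,(q_i(w^*)-q_i(U))\ge c1_{\{i\in\Ical\}}\varphi(|g|)-Ch^2.
$$
Under the posterior, $g(X_i)$ is log-concave, so $\pe{\varphi(|g|)}\gtrsim\varphi(\rho)$ by (L2). Since $g\,q_i'(U)$ is a function of $U$, \eqref{Eq:r} gives $|\pe{g\,q_i'(U)r}|\lesssim\rho b_1$. It also gives $\pe{|g|r^2}\lesssim\rho(s_K^2+b_1)$. Hence the $i$th summand is at least
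$$
c1_{\{i\in\Ical\}}\varphi(\rho)-Ch^2-C\rho e_i,\qquad e_i:=\Delta+s_K^2+b_1(X_i)+1\wedge\Gamma_i^2.
$$

\emph{Step 4: conclusion.} Put $\rho_Q=\sup_Q\rho$ and $e_Q=(n|Q|)^{-1}\sum_{X_i\in Q}e_i+|Q|^{-1}\int_Qb_2$. Steps 2 and 3 and \eqref{Eq:Equiv} give
$$
\sum_Q|Q|\varphi(\rho_Q)\le C_1\sum_Q|Q|\rho_Qe_Q+CZ_n+\frac Cn\sum_ih(X_i)^2.
$$
By \eqref{Eq:Design}, $\max_Qe_Q\le C\delta_0+o(1)$, so $C_1e_Q\le1/2$ if $\delta_0$ is small. Then $C_1\rho_Qe_Q\le\varphi(\rho_Q)/2+C_1^2e_Q^2$, and the first term can be absorbed on the left. By the Cauchy-Schwarz inequality, $\sum_Q|Q|e_Q^2\lesssim n^{-1}\sum_ie_i^2+\|b_2\|_2^2$. Using \eqref{Eq:K}, \eqref{Eq:Gamma} and \eqref{Eq:b}, we obtain $E1_\Omega\int\varphi(\rho)\lesssim R^2$.

By \eqref{Eq:r}, $|\bar u-w^*|\lesssim\rho+b_1+|h|$ and $\sd u\lesssim\rho+b_1+s_K$ pointwise. Lemma \ref{Lem:Cavity}(c) and Taylor's formula give, almost everywhere,
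$$
|\bar f-H\circ w^*|+|\hat f-f_0|\lesssim\Gamma^2+\Delta+1\wedge\big(|\bar u-w^*|+\Var u\big).
$$
Since $s_K^2\le\eps$ and $1\wedge\rho^2\le\varphi(\rho)$, both claims follow.
\end{proof}

\subsection{Proof of Theorem \ref{Theo:Main}}

As $\zeta(x)$ is centred with prior variance $\lesssim\sigma^2$, we have $\|H_x-H\|_\infty\lesssim\sigma^2$. If $\sigma$ is below a small constant, the upper bounds follow from Proposition \ref{Prop:Oracle} with $w^*=w_0$. Otherwise they are trivial.

We next show that
\begin{equation}\label{Eq:Resolution}
\sup_{f_0\in\Fcal}E_{f_0}\|\bar f-f_0\|_2^2\gtrsim2^{-L\alpha}+1\wedge(\kappa\eps^2).
\end{equation}
Fix a small $\delta>0$. Let $j_0$ be the least positive integer with $2^{-j_0\alpha}\le\delta\kappa\eps^2$, and set $j=\min\{L,j_0\}$. Then $j\le K$ for large $n$. Choose a set $I$ of $\simeq2^{j(d-\alpha)}$ indices at level $j+1$, and put $w_0=c2^{-jd/2}\sum_{\lambda\in I}\psi_\lambda$. For small $c$, $f_0=H\circ w_0$ belongs to $\Fcal$.

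Every $v\in V_j$ is orthogonal to these wavelets, so $\sup|w_0-v|\gtrsim1$ on each of their supports. Let $O$ be the union of the $(j+1)$-cells that meet these supports. Applying (W3) as in \eqref{Eq:Equiv}, we get
\begin{equation}\label{Eq:Spikes}
|O|\lesssim2^{-j\alpha},\qquad \inf_{v\in V_j}\int_O1\wedge|w_0-v|^2\gtrsim2^{-j\alpha},
\end{equation}
with constants independent of $\delta$.

If $j<|\lambda|=l\le K$, Lemmas \ref{Lem:Link} and \ref{Lem:Cavity}(a) give $|G_\lambda|\le M_\lambda:=C\kappa^{-1}\sum_i(1+\Gamma_i^2)|\psi_\lambda(X_i)|$, and
$$
E[\tau_\lambda M_\lambda]\lesssim\frac{n\tau_l2^{-ld/2}}\kappa=\frac{2^{-l\alpha}}{\kappa\eps^2}\le\delta2^{-(l-j)\alpha}.
$$
Fix $x$. By Markov's inequality, with probability at least $1-C\delta$, all such $\lambda$ with $\psi_\lambda(x)\ne0$ satisfy $\tau_\lambda M_\lambda\le1/2$. Then \eqref{Eq:IBP} with $t=0$ gives $\pe{|\theta_\lambda|}\le2\tau_\lambda$ for these indices, so that
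\begin{equation}\label{Eq:Frozen}
\pe{|u(x)-P_ju(x)|}\lesssim s_K=o(1).
\end{equation}
Together with Lemma \ref{Lem:Cavity}(c) and \eqref{Eq:Gamma}, this yields $E[1\wedge|\pe{w(x)}-P_j\bar u(x)|^2]\le C\delta+o(1)$, uniformly in $x$. Integrate over $O$ and apply \eqref{Eq:Spikes} to $v=P_j\bar u$. For small $\delta$, the risk is $\gtrsim2^{-j\alpha}$, which proves \eqref{Eq:Resolution}.

If the lower bound of the theorem failed, the ratio of its left side to its right side would tend to zero along a sequence of pairs $(n,L)$ with $n\to\infty$. By \eqref{Eq:Resolution}, we would have $1\wedge(\kappa\eps^2)=o(1\wedge\sigma^4)$ along it, and hence $\sigma^2/\eps\to\infty$ and $\sigma\eps^2\to0$. This contradicts Theorem \ref{Theo:Every}, whose proof below applies along any subsequence and does not use the present lower bound.\qed

\subsection{Proof of Theorem \ref{Theo:Every}}

Put $a_n=1\wedge\sigma^2$, so that $\eps+\kappa\eps^2=o(a_n)$. By \eqref{Eq:K}, $K=K_n$ and $L-K\to\infty$. Suppose that $E_{f_0}\|\bar f-f_0\|_2^2=o(a_n^2)$ along a subsequence. With $u^*=P_Kw_0$, we have $\|u^*-w_0\|_2\lesssim\eps$. By Lemma \ref{Lem:Cavity}(c) and \eqref{Eq:Gamma},
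\begin{equation}\label{Eq:Close}
E_{f_0}\int1\wedge|\bar u-u^*|^2=o(a_n^2).
\end{equation}
Let $\Omega$ be the event of Lemma \ref{Lem:Design} with $v=u^*$.

\emph{Step 1: the posterior variance of $u$.} We show that, along a further subsequence,
\begin{equation}\label{Eq:Var}
E_{f_0}\int1\wedge\big(\kappa^{-2}\Var u(x)\big)\,dx=o(a_n).
\end{equation}
If $\sigma\to0$, Proposition \ref{Prop:Oracle} with $w^*=w_0$ bounds the left side by $C(\eps+\sigma^4)$, as required. We may therefore assume $\inf\sigma>0$, and need only the bound $o(1)$.

Call a $K$-cell $Q$ regular if $\Omega$ holds, $\sum_{X_i\in Q}\Gamma_i^2\le c_0^2$ and $\sup_Q|\bar u-u^*|\le c_1/2$. The expectation of this sum is $O(\eps\log^3n)$ by \eqref{Eq:Gamma}. Hence, by \eqref{Eq:Close} and \eqref{Eq:Equiv}, the expected total volume of the non-regular cells tends to zero.

On a regular cell, remove the observations in $Q$ from $\ell$ one at a time, using Lemma \ref{Lem:Cavity}(b). This shows that the posterior density $p$ of $u|_Q$, on the space $V_K|_Q$, satisfies
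$$
p(v)\simeq p_0(v)\prod_{X_i\in Q}H_{X_i}(y_iv(X_i)),
$$
where $p_0$ is log-concave by (L1). For $h\in V_K|_Q$ with $\sup_Q|h|\le c_1\kappa/2$, Lemma \ref{Lem:Link} and \eqref{Eq:Design} then give
$$
p(\bar u+h)\,p(\bar u-h)\lesssim p(\bar u)^2\exp\big(-cn|Q|\kappa^{-2}\sup_Qh^2\big).
$$
On the other hand, $p$ is log-concave in bounded dimension, with mean $\bar u|_Q$. Let $\Sigma$ be its covariance matrix in some basis. By (L4), the left side is $\gtrsim p(\bar u)^2$ on the ellipsoid $\{h^T\Sigma^{-1}h\le c\}$. So every $h$ in this ellipsoid with $\sup_Q|h|\le c_1\kappa/2$ has $\sup_Qh^2\lesssim\kappa^2/\log^3n$. By scaling, for large $n$ the same bound holds on the whole ellipsoid. The maximum of $h(x)^2$ over the ellipsoid is $c\Var u(x)$, which proves \eqref{Eq:Var}.

\emph{Step 2: the mean score cannot vanish at $w_0$.} By \eqref{Eq:IBP} and \eqref{Eq:Scales},
$$
\Big|\frac\kappa n\sum_iu^*(X_i)\pe{\partial_i\ell}\Big|=\Big|\frac\kappa n\sum_\lambda u^*_\lambda\pe{G_\lambda}\Big|\le B\kappa\eps^2=o(a_n).
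$$
By Lemmas \ref{Lem:Link} and \ref{Lem:Cavity}(a) and Taylor's formula, with all functions evaluated at $X_i$,
$$
\kappa|\pe{\partial_i\ell}-q_i(w_0)|\lesssim\Gamma_i^2+|u^*-w_0|+1\wedge|\bar u-u^*|+1\wedge(\kappa^{-2}\Var u).
$$
The average over $i$ of the right side has expectation $o(a_n)$, by \eqref{Eq:Gamma}, \eqref{Eq:Equiv}, \eqref{Eq:Close}, \eqref{Eq:Var} and the Cauchy-Schwarz inequality. Since $u^*$ and $\kappa q_i$ are bounded and $\|u^*-w_0\|_2=o(a_n)$, \eqref{Eq:Score} yields
\begin{equation}\label{Eq:Balance}
\int\kappa\,\omega_x(w_0(x))\,w_0(x)\big[H(w_0(x))-H_x(w_0(x))\big]\,d\mu(x)=o(a_n).
\end{equation}
Now $H(t+s)+H(t-s)=1+\sinh t/(\cosh t+\cosh s)$. By the symmetry of $\zeta(x)$,
\begin{equation}\label{Eq:Cosh}
H(t)-H_x(t)=\frac12\tanh(t/2)\,E^\zeta\frac{\cosh\zeta(x)-1}{\cosh\zeta(x)+\cosh t}.
\end{equation}
By (W2), the prior variance of $\zeta(x)$ is $\gtrsim\sigma^2$. So by (L2), the last expectation is $\gtrsim a_n$ for $|t|\le B$. With Lemma \ref{Lem:Link}, the left side of \eqref{Eq:Balance} is therefore $\gtrsim a_n\|w_0\|_2^2$. As $w_0\ne0$, this is a contradiction.\qed

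\subsection{Proof of Proposition \ref{Prop:Spread}}

Fix $x$, and take $\lambda$ from (W2) with $l=L$. Let $p$ be the posterior density of $\theta_\lambda$ given all the other coefficients of $w$, and put $\Lambda=\sum_i\psi_\lambda(X_i)^2$. Then
$$
p(t+s)\,p(t-s)\ge p(t)^2e^{-2|s|/\tau_\lambda-\Lambda s^2}.
$$
Taking square roots and integrating in $s$ gives $\sup p\lesssim1/\tau_\lambda+\sqrt\Lambda$. As $L\ge J$, we have $E\sqrt\Lambda\lesssim\sqrt n\lesssim1/\tau_\lambda$. Since $\tau_\lambda|\psi_\lambda(x)|\gtrsim\sigma$, it follows that
$$
E_{f_0}\Pi_{n,L}\big(|w(x)-w_0(x)|\le t\,\big|\,D^{(n)}\big)\lesssim t/\sigma,\qquad t>0.
$$
We may assume that $\delta$ is small. Then $\|f-f_0\|_2\le\delta(1\wedge\sigma)$ forces $|w-w_0|\le C\delta\sigma$ on a set of volume at least $1/2$. Fubini's theorem and Markov's inequality conclude the proof.\qed

\subsection{Proof of Theorem \ref{Theo:Haar}}

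For the Haar basis, the prior law of $\zeta(x)$ is that of $\sigma\sum_{0\le j<L-K}2^{-j(1-\alpha)}W_j$, for every $x$. The remaining terms of the series defining $H^{[\sigma]}$ are independent and centred, with total variance $\lesssim s_K^2$. Hence $H_x$ does not depend on $x$, and $\|H_x-H^{[\sigma]}\|_\infty\lesssim\eps$.

Uniformly in $\sigma\le\bar\sigma$, the function $H^{[\sigma]}$ tends to $0$ and $1$ at $-\infty$ and $+\infty$, and its derivative is bounded below on compact sets. So $\Phi=(H^{[\sigma]})^{-1}\circ H$ is uniformly bounded and Lipschitz on $[-B,B]$. For Haar wavelets, $\|w\|_{\Bes}\simeq\|w\|_1+\sum_l2^{l\alpha}\|w-P_lw\|_1$. Also $\Phi\circ P_lw_0\in V_l$, which gives
$$
\|\Phi\circ w_0-P_l(\Phi\circ w_0)\|_1\le2\|\Phi\circ w_0-\Phi\circ P_lw_0\|_1\lesssim\|w_0-P_lw_0\|_1.
$$
Proposition \ref{Prop:Oracle} thus applies to $w^*=\Phi\circ w_0$, with $\Delta\lesssim\eps$. This proves the risk bound, and the sufficiency of the stated conditions.

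For necessity, it is enough to prove \eqref{Eq:Resolution} for $\hat f$. Take $j$ and $w_0$ as in its proof, and let $O$ be the union of the supports of the $\psi_\lambda$, $\lambda\in I$. The function $v(x)=\pe{H_x(P_ju(x))}$ is constant on each of these supports. On the two halves of each, $f_0$ takes values a fixed distance apart. Hence $\int_O|v-f_0|^2\gtrsim|O|\simeq2^{-j\alpha}$. By \eqref{Eq:Frozen}, Lemma \ref{Lem:Cavity}(c) and \eqref{Eq:Gamma}, $E|\hat f(x)-v(x)|^2\le C\delta+o(1)$ uniformly in $x$. Taking $\delta$ small completes the proof.\qed

\begin{thebibliography}{99}\small
\bibitem{ADH21} S. Agapiou, M. Dashti and T. Helin. Rates of contraction of posterior distributions based on $p$-exponential priors. \emph{Bernoulli} 27 (2021).
\bibitem{AW24} S. Agapiou and S. Wang. Laplace priors and spatial inhomogeneity in Bayesian inverse problems. \emph{Bernoulli} 30 (2024).
\bibitem{B99} S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.} 27 (1999).
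\bibitem{B74} C. Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12 (1974).
\bibitem{CSV15} I. Castillo, J. Schmidt-Hieber and A. van der Vaart. Bayesian linear regression with sparse priors. \emph{Ann. Statist.} 43 (2015).
\bibitem{DGP18} A. S. Dalalyan, E. Grappin and Q. Paris. On the exponentially weighted aggregate with the Laplace prior. \emph{Ann. Statist.} 46 (2018).
\bibitem{DFG} E. Dolera, S. Favaro and M. Giordano. On strong posterior contraction rates for Besov-Laplace priors in the white noise model. arXiv:2411.06981, revised version.
\bibitem{DG25} P. Dolmeta and M. Giordano. Hierarchical Besov-Laplace priors for spatially inhomogeneous binary classification. arXiv:2511.21441.
\bibitem{GN16} E. Gin\'e and R. Nickl. \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press, 2016.
\bibitem{G23} M. Giordano. Besov-Laplace priors in density estimation: optimal posterior contraction rates and adaptation. \emph{Electron. J. Stat.} 17 (2023).
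\bibitem{G25} M. Giordano. Bayesian inference with Besov-Laplace priors for spatially inhomogeneous binary classification surfaces. arXiv:2509.07439.
\bibitem{LSS09} M. Lassas, E. Saksman and S. Siltanen. Discretization-invariant Bayesian inversion and Besov space priors. \emph{Inverse Probl. Imaging} 3 (2009).
\bibitem{LS04} M. Lassas and S. Siltanen. Can one use total variation prior for edge-preserving Bayesian inversion? \emph{Inverse Problems} 20 (2004).
\bibitem{LV07} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30 (2007).
\bibitem{M92} D. J. C. MacKay. The evidence framework applied to classification networks. \emph{Neural Comput.} 4 (1992).
\bibitem{OW00} M. Opper and O. Winther. Gaussian processes for classification: mean-field algorithms. \emph{Neural Comput.} 12 (2000).
\bibitem{P73} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34 (1973).
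\bibitem{Y99} Y. Yang. Minimax nonparametric classification, Part I: rates of convergence. \emph{IEEE Trans. Inform. Theory} 45 (1999).
\bibitem{ZLA88} S. L. Zeger, K.-Y. Liang and P. S. Albert. Models for longitudinal data: a generalized estimating equation approach. \emph{Biometrics} 44 (1988).
\end{thebibliography}

\end{document}
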